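# Locking in Manifold Regularization: What a Graph Penalty Measures on an Ambient Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Manifold regularization applies a graph penalty to functions from an ambient Reproducing Kernel Hilbert Space. It is regarded as the out-of-sample version of the graph method with the same penalty. We ask whether the penalty measures the same thing in both methods, and show that for smooth kernels it generally does not. On a nearest neighbor graph of bounded degree, every power of the normalized Laplacian becomes a multiple of the squared $L^2$ norm, and every power of the unnormalized Laplacian becomes a first order penalty. For neighborhood graphs of growing degree we find the exact limiting form and the sharp bandwidth thresholds. These results persist when the ambient weight tends to zero at any polynomial rate. One consequence is that, in dimension at least two, iterated Laplacian regularization in the ambient space recovers the intended spline only at bandwidths where the graph method collapses to a constant. Finally, we prove that in dimension at least three the conflict extends to arbitrary quadratic penalties computed from a sparse unweighted graph.

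## 1. Introduction

This paper examines how the two regularizers of manifold regularization interact. The framework, due to Belkin, Niyogi and Sindhwani (2006), fits a function from a Reproducing Kernel Hilbert Space (RKHS) while penalizing both its norm and its variation over a data graph.

Besides the Laplacian, those authors suggest its powers and the heat semigroup as intrinsic penalties. They treat the normalized Laplacian as interchangeable with the unnormalized one and use it in their experiments, in one case cubed and on a 15-nearest-neighbor graph. They also present the method with a vanishing ambient weight as an out-of-sample extension of graph regularization.

There is now a detailed large-sample theory of graph penalties minimized over all vectors indexed by the data. In manifold regularization they are minimized over samples of smooth functions. *Does a graph penalty measure the same thing in these two settings?* Our answer has four parts.

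1. On a $k$-nearest-neighbor graph with $k$ fixed, the normalized Laplacian and its powers measure no smoothness at all. Laplacian Regularized Least Squares (LapRLS) becomes ordinary regularized least squares in which every unlabeled example has the label zero.

2. On an $\epsilon$-graph over $n$ points of a $d$-dimensional manifold, the $m$-th power of a Laplacian measures the intended penalty plus an explicit term of lower order. The coefficient of this term is of order $1/(n\epsilon^{d+2m-2})$ without normalization, for $m\ge2$, and $1/(n\epsilon^{d+2m})$ with it.

3. Powers of the Laplacian are a standard remedy for the degeneracy of graph methods with few labels. For $d\ge2$, the bandwidths at which the remedy works in the ambient space are disjoint from those at which it can work on the graph.

4. For $d\ge3$, no other quadratic penalty computed from a sparse unweighted graph avoids the conflict. Under mild conditions, either the graph method or its ambient version collapses to a constant.

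Earlier work is discussed in Section 4.3.

### 1.1 Why the Ambient Space Matters

The normalized Laplacian annihilates the vector of square roots of the degrees. Degrees fluctuate from one point to the next, so this vector is rough. In the same way, the vectors on which a power of the Laplacian is small are smooth functions plus small corrections adapted to the random positions of the points.

A graph method can make these corrections at no cost. A function with moderate norm in a smooth RKHS cannot make them, and the price of omitting them can exceed the energy that the penalty was designed to measure. We call this effect *locking*, after the analogous failure of finite element spaces (Babuška and Suri, 1992).

### 1.2 Outline of the Paper

Section 2 sets up the problem and states the theorems, and Section 3 proves them. Section 4 derives consequences for the semi-supervised algorithms and compares them with earlier results. Section 5 treats the unsupervised case, and Section 6 lists open questions.

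## 2. The Framework and Main Results

### 2.1 Background

Let $\mathcal M\subset\mathbb R^N$ be a compact connected $C^\infty$ submanifold of dimension $d$ without boundary. The points $x_1,\dots,x_n$ are drawn independently from a smooth positive density $\rho$ on $\mathcal M$. The first $l$ have labels $y_i\in[-1,1]$, and $l$ stays fixed as $n\to\infty$.

Integrals are taken over $\mathcal M$ with respect to volume, and $\nabla$ is the gradient along $\mathcal M$. We write
$$\mathbf f=(f(x_i))_{i\le n},\qquad \langle f,g\rangle=\int fg\rho,\qquad \langle g,h\rangle_n=\frac1n\sum_i g_ih_i .$$
The empirical variance of a vector is $\operatorname{Var}_n$, and $\operatorname{osc}f=\max_{\mathcal M}f-\min_{\mathcal M}f$.

The kernel $K$ is $C^\infty$, as Gaussian and polynomial kernels are. Its RKHS $\mathcal H_K$ then satisfies $\|f\|_{C^s(\mathcal M)}\le C_s\|f\|_K$ for every $s$.

Let $V(f)=\frac1l\sum_{i\le l}(y_i-f(x_i))^2$. A positive semidefinite matrix $R$, which includes the intrinsic weight $\gamma_I$, defines two estimators:
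$$g_n=\operatorname*{argmin}_{g\in\mathbb R^n}\ V(g)+g^TRg, \tag{1}$$
$$f_n=\operatorname*{argmin}_{f\in\mathcal H_K}\ V(f)+\gamma_A\|f\|_K^2+\mathbf f^TR\,\mathbf f. \tag{2}$$
The first is graph regularization and the second is manifold regularization.

A weight matrix $W$ with degree matrix $D$ has Laplacians $L=D-W$ and $\tilde L=D^{-1/2}LD^{-1/2}$. We consider $k$-nearest-neighbor graphs and $\epsilon$-graphs. In both cases we relate the two parameters by $k=n\epsilon^d$, and we always assume $1\le k\le n^{1-c}$ for some $c>0$.

**Definition.** For quadratic forms on $\mathcal H_K$, write $Q_n\simeq Q_n'$ if for all $\tau,A>0$, with probability tending to one,
$$|Q_n(f)-Q_n'(f)|\le \tau\,Q_n'(f)+n^{-A}\|f\|_K^2\qquad\text{for all }f\in\mathcal H_K .$$

Suppose $Q_n\simeq Q_n'$ and $\gamma_I/\gamma_A$ is at most polynomial in $n$. Then the penalties $\gamma_A\|f\|_K^2+\gamma_IQ_n(f)$ and $\gamma_A\|f\|_K^2+\gamma_IQ'_n(f)$ agree up to a factor $1+o(1)$, uniformly on $\mathcal H_K$.

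### 2.2 Graphs of Bounded Degree

Join two points by an edge of weight one if either is among the $k$ nearest neighbors of the other.

**Theorem 1** *Fix integers $k,m\ge1$. There are $a,b>0$, depending only on $d,k,m$, such that*
$$\langle\mathbf f,\tilde L^m\mathbf f\rangle_n\simeq b\int f^2\rho,\qquad n^{2/d}\langle\mathbf f,L^m\mathbf f\rangle_n\simeq a\int|\nabla f|^2\rho^{1-2/d}.$$

The exponent $m$ therefore changes only a constant, which can be absorbed into $\gamma_I$.

### 2.3 Graphs of Growing Degree

Now let $W_{ij}=\eta(|x_i-x_j|/\epsilon)$, including $i=j$. The profile $\eta\ge0$ is bounded, nonincreasing and supported in $[0,1]$. We also regard it as a radial function on $\mathbb R^d$, normalized to have integral one. Put $\sigma=\frac12\int_{\mathbb R^d} z_1^2\eta$ and
$$\Delta_n=\frac{L}{\sigma k\epsilon^2},\qquad\tilde\Delta_n=\frac{\tilde L}{\sigma\epsilon^2}.$$
Their classical limits are
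$$\Delta f=-\rho^{-1}\operatorname{div}(\rho^2\nabla f),\qquad \tilde\Delta f=\rho^{-1/2}\Delta(\rho^{-1/2}f).$$

Let $P$ denote convolution with $\eta$ on $\mathbb R^d$. Define $a_1=0$ and
$$a_m=\sigma^{-m}\int_{\mathbb R^d} z_1\eta\,(I-P)^{m-2}(z_1\eta)\quad(m\ge2),\qquad b_m=\tfrac14\sigma^{-m}\int_{\mathbb R^d}\eta\,(I-P)^m\eta\quad(m\ge1).$$
These integrals are positive, because the Fourier transform of $\eta$ is less than one away from the origin.

**Theorem 2** *Let $k\to\infty$ and fix an integer $m\ge1$. Then*
$$\langle\mathbf f,\Delta_n^m\mathbf f\rangle_n\simeq\langle f,\Delta^mf\rangle+\frac{a_m}{n\epsilon^{d+2m-2}}\int|\nabla f|^2\rho^m, \tag{3}$$
$$\langle f,f\rangle+\langle\mathbf f,\tilde\Delta_n^m\mathbf f\rangle_n\simeq\langle f,f\rangle+\langle f,\tilde\Delta^mf\rangle+\frac{b_m}{n\epsilon^{d+2m}}\int f^2. \tag{4}$$
*The term $\langle f,f\rangle$ can be dropped from both sides of (4) when $n\epsilon^{d+2m}$ is bounded.*

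### 2.4 Arbitrary Graph Penalties

Let $G$ be the unweighted $\epsilon$-graph or the directed $k$-nearest-neighbor graph. A *graph regularizer* is any rule that assigns to $G$ a positive semidefinite matrix $R$ whose null space contains only constant vectors. The rule may depend on $n$. It need not be local, spectral or efficiently computable.

Put $\Theta(R)=\frac1n\operatorname{tr}R^+$, where $R^+$ is the pseudoinverse. If $R\mathbf 1=0$, then $1/R^+_{ii}$ is the least penalty of a vector whose $i$-th entry exceeds its mean by one. A bound on $\Theta(R)$ thus says that a typical label cannot be fitted by a spike of negligible cost.

**Theorem 3** *For every graph regularizer and all $\tau,A>0$, with probability tending to one,*
$$\Theta(R)\;\mathbf f^TR\,\mathbf f\ \ge\ n^{1-\tau}\,\frac{\epsilon^2}{k^2}\int|\nabla f|^2-n^{-A}\|f\|_K^2\qquad\text{for all }f\in\mathcal H_K .$$

The factor $n\epsilon^2/k^2$ grows at least like a power of $n$ when
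$$d\ge3\quad\text{and}\quad k\le n^\alpha\ \text{ for some }\ \alpha<\frac{d-2}{2d-2}. \tag{5}$$
In this range, a penalty that charges for spikes charges an unbounded amount for every fixed nonconstant function in $\mathcal H_K$. The next theorem expresses the conflict directly in terms of the two estimators, with no assumption on $\Theta(R)$.

**Theorem 4** *Assume (5), and let $\mathcal M$ and the functions in $\mathcal H_K$ be real analytic. Let $R$ be a graph regularizer that is equivariant under renumbering of the vertices. Suppose that $R\mathbf 1=0$ and that $g^TRg\ge c_0\operatorname{Var}_ng$ for all $g$, with $c_0>0$ fixed. Then for every fixed $\gamma_A>0$,*
$$\min\{\operatorname{Var}_ng_n,\ \operatorname{osc}f_n\}\to0\quad\text{in probability.}$$

The constant $c_0$ prevents the intrinsic penalty from being scaled away.

**Remark 1:** Theorem 3 has the right exponent for $\epsilon$-graphs with $d\ge2$ and $\log n\ll k=n^{o(1)}$, and the plain Laplacian attains it. Indeed $\mathbf f^TL\mathbf f\le Cnk\epsilon^2\|f\|_{C^1}^2$. Also $\Theta(L)$ is half the mean effective resistance, which is $O(\log n)$ because each coordinate patch of the graph contains a $d$-dimensional grid of mesh comparable to $\epsilon$.

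**Remark 2:** It matters that $R$ sees only the graph. If $K$ also denotes the Gram matrix, then $R=(K+I)^{-1}$ has bounded $\Theta(R)$ and satisfies $\mathbf f^TR\,\mathbf f\le\|f\|_K^2$.

## 3. Proofs of the Theorems

The letters $c,C$ denote positive constants, and $s$ denotes a sufficiently large integer. They may change from line to line but do not depend on $n$ or $f$. For Taylor expansions we extend functions off $\mathcal M$ by nearest point projection.

### 3.1 Two General Lemmas

The first lemma turns polynomially small errors in a strong norm into relative errors. Let $\bar f$ be the volume average of $f$.

**Lemma 5** *Given $s,c,A>0$, for all large $n$ and all $f\in\mathcal H_K$,*
$$\|f\|_{C^s}^2\le n^{c}\int f^2+n^{-A}\|f\|_K^2,\qquad \|f-\bar f\|_{C^s}^2\le n^{c}\int|\nabla f|^2+n^{-A}\|f\|_K^2 .$$

**Proof** Choose a Sobolev space $H^p\subset C^s$. Split the Laplace–Beltrami expansion of $f$ at the eigenvalue $\lambda$ given by $1+\lambda=n^{c/2p}$. For $t>p$ this gives
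$$\|f\|_{H^p}^2\le n^{c/2}\int f^2+n^{-c(t-p)/2p}\|f\|_{H^t}^2 .$$
Take $t$ large and use $\|f\|_{H^t}\le C_t\|f\|_K$. The second inequality follows in the same way, using the Poincaré inequality. ■

In particular,
$$\|f_n\|_K^2\le n^A\ \text{ and }\ \int|\nabla f_n|^2\le n^{-c}\quad\Longrightarrow\quad\operatorname{osc}f_n\to0. \tag{6}$$

Until the end of Section 3.3 we replace the sample by a Poisson process $\mathcal X$ of intensity $n\rho$, keeping $n$ in all normalizations. An event has *overwhelming probability* if it fails with probability $O(n^{-A})$ for every $A$. Since $\Pr(|\mathcal X|=n)\ge c/\sqrt n$, such events transfer to the original sample.

A *field* is a function $h(x)=h(x,\mathcal X)$. It has *range* $r$ if it depends only on the points within distance $Cr$ of $x$. Write $E_xh=E\,h(x,\mathcal X\cup\{x\})$. The Mecke formula (Last and Penrose, 2017) states that $E\sum_{x\in\mathcal X}h(x)=n\int E_xh\,\rho$.

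For a set $U$ containing $N_U$ points, Hölder's inequality gives
$$\Big|\sum_{x\in\mathcal X\cap U}h(x)\Big|^p\le N_U^{p-1/2}\Big(\sum_{x\in\mathcal X\cap U}|h(x)|^{2p}\Big)^{1/2}.$$
By Cauchy–Schwarz and the Mecke formula,
$$\Big\|\sum_{x\in\mathcal X\cap U}h(x)\Big\|_{L^p}\le C_p\,(1+EN_U)\,\sup_x\big(E_x|h|^{2p}\big)^{1/2p}. \tag{7}$$

**Lemma 6** *Let $B$ have range $r$, where $n^{-1/d}\le r\le n^{-c}$, and suppose $E_x|B|^p\le C_p$ for all $x$ and $p$. With overwhelming probability, for all $\phi\in C^1(\mathcal M)$,*
$$\Big|\frac1n\sum_iB(x_i)\phi(x_i)-\int E_xB\;\phi\,\rho\Big|\le r^{1/8}\|\phi\|_{C^1}.$$

**Proof** Partition $\mathcal M$ into the Voronoi cells of a maximal $r$-separated set. By (7), the sum of $B/n$ over a cell has $L^p$ norm $O(r^d)$. The cell sums can be divided into a bounded number of families, each consisting of independent variables.

Collect the cells into $O(r^{-d/2})$ groups of diameter $O(\sqrt r)$, each with $O(r^{-d/2})$ cells. By the Marcinkiewicz–Zygmund inequality, each centered group sum has $L^p$ norm $O(r^{3d/4})$. The sum of their absolute values therefore has $L^p$ norm $O(r^{d/4})$.

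Replacing $\phi$ by a constant on each group costs at most $C\sqrt r\,\|\phi\|_{C^1}(1+\frac1n\sum_i|B(x_i)|)$. Hence the supremum of the error over $\|\phi\|_{C^1}\le1$ has $L^p$ norm $O(r^{1/4})$ for every $p$. Apply Markov's inequality. ■

### 3.2 Proof of Theorem 1

Delete all edges longer than $r=(\log^2n/n)^{1/d}$. With overwhelming probability this changes nothing, and it makes the fields below have range $r$. The degrees are bounded in terms of $k$ and $N$. Thus $L^m$ and $\tilde L^m$ have bounded absolute row sums and connect only points within distance $mr$.

For the normalized Laplacian, it follows that with overwhelming probability
$$\langle\mathbf f,\tilde L^m\mathbf f\rangle_n=\frac1n\sum_i\tilde B(x_i)f(x_i)^2+O(r)\|f\|_{C^1}^2,\qquad\tilde B=\tilde L^m\mathbf 1 .$$

For the unnormalized one, put $\zeta(x_i)=n^{1/d}\sum_jW_{ij}(x_i-x_j)$. Then
$$n^{1/d}(L\mathbf f)_i=\zeta(x_i)\cdot\nabla f(x_i)+O(n^{1/d}r^2)\|f\|_{C^2},$$
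and so
$$n^{2/d}\langle\mathbf f,L^m\mathbf f\rangle_n=\frac1n\sum_i\nabla f(x_i)^TB(x_i)\nabla f(x_i)+O(n^{2/d}r^3)\|f\|_{C^2}^2 .$$
Here $B=\zeta\,(L^{m-2}\zeta)^T$ if $m\ge2$. If $m=1$, the same formula holds with $B(x_i)=\frac12n^{2/d}\sum_jW_{ij}(x_i-x_j)(x_i-x_j)^T$.

The means of these fields are found by the stabilization argument of Penrose and Yukich (2003). Consider the radii $t=2^jn^{-1/d}$, $j\ge0$. Call $t$ good if every ball of radius $t/2$ centered in $\mathcal M$ within $(2m+8)t$ of $x$ contains at least $k+1$ points. Let $t_x$ be the first radius from which on all radii are good. A covering argument gives $\Pr(t_x>t)\le Ce^{-cnt^d}$.

The part of the graph within $m+1$ steps of $x$ is determined by the points within $Ct_x$ of $x$, and its edges have length at most $t_x$. Hence $B$ and $\tilde B$ have bounded moments.

After dilation about $x$ by $(n\rho(x))^{1/d}$, the process converges locally to a unit intensity Poisson process on the tangent space. Almost surely that process has no ties among its distances. By uniform integrability and rotation invariance,
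$$E_x\tilde B\to b,\qquad E_xB\to a\,\rho(x)^{-2/d}\,\Pi_x,$$
where $\Pi_x$ is the tangent projection and $a,b$ depend only on $d,k,m$. The argument applies along any sequence of base points, so the convergence is uniform in $x$.

It remains to show that $a,b>0$. Consider translation covariant fields on the limiting process, with inner product $E_0[hh']$. By the Mecke formula, $L$ and $\tilde L$ are bounded, self-adjoint and nonnegative on this space, and
$$E_0[h\,Lh]=\tfrac12E_0\sum_{y\sim0}(h(0)-h(y))^2 .$$

With positive probability, the component of the origin consists of a tight group of $k+1$ points, with the origin as one further point at a larger distance. To arrange this, surround these points by a wide empty annulus and then by a densely filled one.

On this event the origin has degree $k$ and its neighbors have degree $k+1$. Hence $\tilde L\mathbf 1\ne0$, and $b=E_0[\tilde L^m\mathbf 1]>0$ by the spectral theorem.

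On a finite component, the first coordinate $\zeta_1$ of $\zeta$ is the Laplacian of a nonconstant vector. It is therefore nonzero and has sum zero, so it is nonconstant. Thus $L\zeta_1\ne0$, and $a=E_0[\zeta_1L^{m-2}\zeta_1]>0$ for $m\ge2$. For $m=1$ positivity is immediate.

Lemma 6 now gives both formulas of the theorem, with relative error $o(1)$ and additive error $n^{-c}\|f\|_{C^2}^2$. In the second formula we may replace $f$ by $f-\bar f$. Lemma 5 absorbs the additive errors. ■

### 3.3 Proof of Theorem 2

We treat both operators together. Let $T_n=\Delta_n$ and $\kappa=1$, or $T_n=\tilde\Delta_n$ and $\kappa=0$. Put $\nabla^1f=\nabla f$, $\nabla^0f=f$, and
$$\beta_m=\epsilon^{2\kappa-2m}/k .$$
We also use
$$w(x,y)=\eta(|x-y|/\epsilon),\qquad\nu=\frac1k\sum_{y\in\mathcal X}\delta_y,\qquad\mu=E\nu=\epsilon^{-d}\rho\,dy,\qquad\omega=\sqrt k\,(\nu-\mu).$$

**Step 1: Population operators.** Let $q(x)=\int w(x,y)\,\mu(dy)$ and
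$$\Delta_\epsilon f(x)=\frac1{\sigma\epsilon^2}\int w(x,y)(f(x)-f(y))\,\mu(dy).$$
Set $T=\Delta_\epsilon$ if $\kappa=1$, and $T=q^{-1/2}\Delta_\epsilon q^{-1/2}$ if $\kappa=0$. Both are self-adjoint for $\langle\cdot,\cdot\rangle$.

If $e$ is the tangential part of $y-x$, then $|y-x|^2=e^TM_x(e)e$ for a smooth symmetric matrix $M_x(e)=I+O(|e|^2)$. In the coordinate $z=M_x(e)^{1/2}e$, the weight $w(x,y)$ equals $\eta(|z|/\epsilon)$ exactly. This coordinate depends smoothly on $x$ and agrees with normal coordinates to second order. Taylor expansion under the integral gives
$$\|q-\rho\|_{C^s}\le C\epsilon,\qquad\|\Delta_\epsilon f-\Delta f\|_{C^s}\le C\epsilon\|f\|_{C^{s+3}}. \tag{8}$$
So $T$ is uniformly bounded from $C^{s+3}$ to $C^s$. Moreover, $\langle f,T^mf\rangle$ is within $C\epsilon\|f\|_{C^s}^2$ of $\langle f,\Delta^mf\rangle$ or $\langle f,\tilde\Delta^mf\rangle$, respectively.

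**Step 2: Fluctuations.** All fields below have range $\epsilon$. All kernels $\psi$ are deterministic, uniformly bounded, and supported within $C\epsilon$ of $x$.

Write $h=O_*(t)$ if $\|h(x,\mathcal X\cup F)\|_{L^p}\le C_{p,|F|}\,t$ for all $p$, all $x$, and all finite sets $F\ni x$. These bounds multiply. They also imply that, for each $\tau>0$, $\max_i|h(x_i)|\le n^\tau t$ with overwhelming probability. We use three further facts.

(a) The integrals $\int\psi\,d\omega$ and $\iint\psi\,d\omega\,d\omega$ are $O_*(1)$. Indeed, $\omega$ is centered, and for $j\ge2$ its $j$-th cumulant measure is $k^{1-j/2}\mu$ placed on the diagonal. Its moment measures therefore have bounded variation on products of balls of radius $C\epsilon$. Each added point contributes an atom of mass $k^{-1/2}\le1$.

(b) If $h=O_*(t)$, then $\int\psi(x,y)h(y)\,\nu(dy)=O_*(t)$. This follows from (7).

(c) Call a field *linear* if it has the form $\int\psi(x,y)\,\omega(dy)$. If $h$ is linear, then $\int\psi h\,d\mu$ is linear, and $\int\psi h\,d\nu=\int\psi h\,d\mu+O_*(k^{-1/2})$ by (a).

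Define
$$v=q^{-1}\int w\,d\omega,\qquad u=(1+k^{-1/2}v)^{-1/2}-1,$$
so that $D_{ii}^{-1/2}=(1+u(x_i))/\sqrt{kq(x_i)}$. Then
$$\sqrt k\,u=-v/2+O_*(k^{-1/2}). \tag{9}$$
On the event $|v|\le\sqrt k/2$ this is Taylor's formula. The complement has probability $O(k^{-p})$ for every $p$, and there $|u|\le C\sqrt k$ because $D_{ii}\ge\eta(0)$.

By (b) and (9), the matrix $\Lambda=\sigma\epsilon^2T_n$ has absolute row sums $O_*(1)$ and preserves each class $O_*(t)$.

**Step 3: The defect of $T_n$.** Put $\Xi=\sigma\epsilon^2\sqrt k\,(T_n-T)$. For $\kappa=1$,
$$\Xi f(x)=\int w(x,y)(f(x)-f(y))\,\omega(dy).$$
For $\kappa=0$, with $\tilde w=w/\sqrt{q(x)q(y)}$,
$$\Xi f(x)=-\int\tilde w\,f\,d\omega-\sqrt k\int\tilde w\,\big(u(x)+u(y)+u(x)u(y)\big)f(y)\,\nu(dy). \tag{10}$$

In both cases $\Xi f(x)$ is the integral of $f$ against a signed measure on the $\epsilon$-ball about $x$. This measure has variation $O_*(\sqrt k)$, and each of its moments in the variable $(y-x)/\epsilon$ is $O_*(1)$. Its total mass is zero if $\kappa=1$.

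Let $\zeta(x)$ be its moment of order $\kappa$. Expand $f$ to an order $s$ with $\epsilon^s\sqrt k\le\epsilon^2$, which is possible because $\epsilon\le n^{-c}$. With overwhelming probability, for all $i$ and $f$,
$$\epsilon^{-\kappa}\,\Xi f(x_i)=\zeta(x_i)\cdot\nabla^\kappa f(x_i)+O(n^\tau\epsilon)\|f\|_{C^s}. \tag{11}$$
We take $\tau$ so small that the finitely many factors $n^\tau$ arising below have product at most $\epsilon^{-1/2}$.

**Step 4: Induction on $m$.** Let $\mathcal E_m(f,g)=\langle\mathbf f,T_n^m\mathbf g\rangle_n-\langle f,T^mg\rangle$. We claim that there are fields $B_m=O_*(1)$ such that, with overwhelming probability, for all $f,g$ in the unit ball of $C^s$,
$$\mathcal E_m(f,g)=\sigma^{-m}\beta_m\int(\nabla^\kappa f)^T(E_xB_m)\,\nabla^\kappa g\;\rho+O\big(n^{-c}(1+\beta_m)\big). \tag{12}$$

For $m=0$, this holds with $B_0=0$ by Lemma 6.

For $m=\kappa=1$, write
$$\langle\mathbf f,\Delta_n\mathbf g\rangle_n=\frac1{2\sigma n\epsilon^2}\sum_i\int w(x_i,y)\,(f(x_i)-f(y))(g(x_i)-g(y))\,\nu(dy).$$
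Linearize $f$ and $g$, and apply Lemma 6 to the field $\epsilon^{-2}\int w\,(y-x)(y-x)^T\nu(dy)$. The same linearization of $\langle f,\Delta_\epsilon g\rangle$ gives the same main term. Thus (12) holds with $B_1=0$.

For $m=1$ and $\kappa=0$, put $F=f/\sqrt q$ and $G=g/\sqrt q$. Then
$$\langle\mathbf f,\tilde\Delta_n\mathbf g\rangle_n=\langle(1+u)F,\ \Delta_n((1+u)G)\rangle_n .$$
The term without $u$ is $\langle f,Tg\rangle+O(n^{-c})$ by the previous case. By (9), and by (11) for $\Delta_n$, each cross term is at most
$$Cn^{2\tau}k^{-1/2}\big(1+\epsilon^{-1}k^{-1/2}\big)\le Cn^{2\tau}\epsilon\,(1+\beta_1).$$
In the remaining term, replace $G(x_j)$ by $G(x_i)$ in row $i$, at a cost $O(n^{3\tau}\epsilon\beta_1)$. Lemma 6 then gives (12) with $B_1=q^{-1}u\,Lu$.

For $m\ge2$, self-adjointness of $T_n$ and $T$ gives the identity
$$\mathcal E_m(f,g)=\mathcal E_{m-1}(Tf,g)+\mathcal E_{m-1}(f,Tg)-\mathcal E_{m-2}(Tf,Tg)+\big\langle(T_n-T)f,\,T_n^{m-2}(T_n-T)g\big\rangle_n .$$
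Since $\beta_{m-1}=\epsilon^2\beta_m$, the first three terms belong to the error in (12). The last term equals
$$\sigma^{-m}\beta_m\big\langle\epsilon^{-\kappa}\Xi f,\ \Lambda^{m-2}\epsilon^{-\kappa}\Xi g\big\rangle_n .$$
Insert (11) and replace $\nabla^\kappa g(x_j)$ by $\nabla^\kappa g(x_i)$ in row $i$. Lemma 6 gives (12) with $B_m=\zeta\,(\Lambda^{m-2}\zeta)^T$.

**Step 5: The coefficient.** By (b), (c), (9) and (10), each factor of $B_m$ is a linear field plus $O_*(k^{-1/2})$. For $m=1$ the factors are $q^{-1}\sqrt k\,u$ and $k^{-1}L(\sqrt k\,u)$. If the two kernels are $\psi_1,\psi_2$, then
$$E_xB_m=\int\psi_1\psi_2^T\,d\mu+O(k^{-1/2}).$$

Dilate about $x$ by $1/\epsilon$, and write $\rho$ for $\rho(x)$. Then $\mu\to\rho\,dz$ and $q\to\rho$, while $w\to\eta(|z-z'|)$ almost everywhere. By bounded convergence, the kernels have the following limits.

- For $\kappa=1$ and $m\ge2$, we get $\psi_1=-z\eta$ and $\psi_2=\rho^{m-2}(I-P)^{m-2}\psi_1$.
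- For $\kappa=0$ and $m=1$, we get $\psi_1=-\eta/(2\rho^2)$ and $\psi_2=-(I-P)\eta/2$.
- For $\kappa=0$ and $m\ge2$, formula (10) reduces $\zeta$ to $-v+\frac12v+\frac12Pv$. Thus $\psi_1=-(I-P)\eta/(2\rho)$ and $\psi_2=(I-P)^{m-2}\psi_1$.

Consequently $\sigma^{-m}E_xB_m$ tends to $a_m\rho^{m-1}\Pi_x$ if $\kappa=1$, and to $b_m/\rho$ if $\kappa=0$. The convergence holds along every sequence of base points, so it is uniform.

**Step 6: Conclusion.** By (8), (12) and Step 5, the two sides of (3) or (4) differ by at most
$$o(1)\,\beta_m\int|\nabla^\kappa f|^2+n^{-c}(1+\beta_m)\|f\|_{C^s}^2 .$$
When $\kappa=1$ we may replace $f$ by $f-\bar f$.

The right side of (3) or (4) is at least $c(1+\beta_m)\int|\nabla^\kappa f|^2$. For (3) this uses the spectral gap of $\Delta$, and also $\beta_1\le1$ if $m=1$. For (4) it remains true without $\langle f,f\rangle$ when $\beta_m$ is bounded below. Since $\beta_m$ is at most polynomial in $n$, Lemma 5 finishes the proof. ■

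### 3.4 Proofs of Theorems 3 and 4

We return to the independent sample. Most of its points can be moved simultaneously, by almost $\epsilon/k$, without changing the graph. This adds independent noise to $\mathbf f$ while leaving $R$ fixed. The following proposition measures the cost of that noise.

**Proposition 7** *Let $0<\tau<1$ and $\delta=n^{-\tau}\epsilon/k$. Let $U\subset\mathbb R^n$ be a subspace determined by $G$. With probability tending to one, there are weights $\pi_i\in[0,1]$ with $\sum_i\pi_i\ge n-\dim U-2n^{1-\tau/2}$ such that, for all smooth $f$,*
$$\operatorname{dist}(\mathbf f,U)^2\ge c\,n\delta^2\Big(\frac1n\sum_i\pi_i|\nabla f(x_i)|^2-n^{-c}\|f\|_{C^s}^2\Big).$$

**Proof** Partition $\mathcal M$ into the Voronoi cells of a maximal $\delta/2$-separated set, and round each point to the center of its cell. The rounded distances $\hat d_{ij}$ differ from $d_{ij}=|x_i-x_j|$ by at most $\delta$. Using only the rounded points, we declare some indices *pinned* and the others *free*.

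*The $\epsilon$-graph.* Pin $i$ and $j$ whenever $|\hat d_{ij}-\epsilon|\le\delta$. The adjacency of every other pair is determined by the cells. The expected number of pinned indices is at most $Cn^2\delta\epsilon^{d-1}=Cn^{1-\tau}$.

*The nearest neighbor graph.* For each $i$, order the other indices by $\hat d_{ij}$, breaking ties by index. Call the first $k$ inner and the rest outer. Pin $i,j,j'$ whenever $j$ is inner, $j'$ is outer, and $\hat d_{ij'}-\hat d_{ij}\le2\delta$.

An inner point in no such triple for $i$ is closer to $x_i$ than all outer points, so it is a true neighbor. Similarly, an outer point in no such triple is not a true neighbor. The remaining neighbors are determined by distances between pinned points.

To count the pinned indices, let $r_i$ be the true $k$-th neighbor distance of $x_i$. Let $N_i$ be the number of indices $j$, other than the true $k$-th neighbor, with $|d_{ij}-r_i|\le4\delta$. If $i$ has any triple, then $N_i\ge1$ and its triples involve at most $N_i+2\le3N_i$ indices.

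If $j$ is counted by $N_i$, then $r_i$ is the $(k-1)$-th or $k$-th neighbor distance in the sample with $x_j$ removed. These two radii are independent of $x_j$. Their $(d-1)$-th moments are $O(\epsilon^{d-1})$, and they exceed a fixed small radius with exponentially small probability. Hence $EN_i\le Cn\delta\epsilon^{d-1}$, and the expected number of pinned indices is again $O(n^{1-\tau})$.

*Conditioning.* Let $\mathcal F$ be generated by the cells of all points and the exact positions of the pinned ones. In both models $G$, and therefore $U$, is $\mathcal F$-measurable. Given $\mathcal F$, the free points are independent, each with density proportional to $\rho$ on its cell.

The vector $\xi_f=\mathbf f-E[\mathbf f\mid\mathcal F]$ thus has conditionally independent centered entries, bounded by $C\delta\|f\|_{C^1}$. Each cell contains a ball of radius $\delta/4$, so for free $i$,
$$E[(\xi_f)_i^2\mid\mathcal F]\ge c\delta^2|\nabla f(x_i)|^2-C\delta^4\|f\|_{C^2}^2. \tag{13}$$

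Let $\phi_1,\phi_2,\dots$ be the Laplace–Beltrami eigenfunctions. Enlarge $U$ by the conditional means of the sample vectors of $\phi_a$, $a\le\sqrt n$. Let $\Pi$ be the projection onto the orthogonal complement of the enlarged space. It is $\mathcal F$-measurable.

For large $s$, every $f$ is uniformly within $Cn^{-3}\|f\|_{C^s}$ of the span of these eigenfunctions. Therefore
$$\operatorname{dist}(\mathbf f,U)^2\ge|\Pi\mathbf f|^2\ge\tfrac12|\Pi\xi_f|^2-Cn^{-5}\|f\|_{C^s}^2. \tag{14}$$

Let $Z(f,g)$ be $\xi_f^T\Pi\xi_g$ minus its conditional mean. By independence and $\sum_{i,j}\Pi_{ij}^2\le n$,
$$E|Z(f,g)|\le C\sqrt n\,\delta^2\|f\|_{C^1}\|g\|_{C^1}.$$
For large $s$, the coefficients of $f=\sum_ac_a\phi_a$ satisfy $|c_a|\,\|\phi_a\|_{C^1}\le Ca^{-2}\|f\|_{C^s}$. Bilinearity then gives
$$E\sup_{\|f\|_{C^s}\le1}|Z(f,f)|\le C\sqrt n\,\delta^2 .$$
So with probability tending to one this supremum is at most $n^{3/4}\delta^2$, and at most $n^{1-\tau/2}$ indices are pinned.

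Take $\pi_i=\Pi_{ii}$ for free $i$ and $\pi_i=0$ otherwise. The bound on $\sum_i\pi_i$ follows from $\operatorname{tr}\Pi\ge n-\dim U-\sqrt n$. The conditional mean of $|\Pi\xi_f|^2$ is $\sum_i\pi_iE[(\xi_f)_i^2\mid\mathcal F]$. Combine this with (13) and (14), noting that $\delta\ge n^{-2}$. ■

**Proof** *(Theorem 3)* Let $U$ be spanned by $\mathbf 1$ and the eigenvectors of $R$ with eigenvalue below $n^{-\tau}/\Theta(R)$. The definition of $\Theta$ gives $\dim U\le n^{1-\tau}+1$, and
$$\Theta(R)\,\mathbf f^TR\,\mathbf f\ge n^{-\tau}\operatorname{dist}(\mathbf f,U)^2 .$$

Apply Proposition 7 to $f-\bar f$. Since $\sum_i(1-\pi_i)\le4n^{1-\tau/2}$, we may replace every $\pi_i$ by one, at a polynomially small cost. By Lemma 6 with $B=1$, we may then replace the sample average by an integral. This gives
$$\Theta(R)\,\mathbf f^TR\,\mathbf f\ge c\,n^{1-3\tau}\frac{\epsilon^2}{k^2}\Big(\int|\nabla f|^2\rho-n^{-c}\|f-\bar f\|_{C^s}^2\Big).$$
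Lemma 5 absorbs the last term. Since $\tau$ is arbitrary, the theorem follows. ■

**Proof** *(Theorem 4)* Fix $\lambda,t>0$ and $\theta\in(0,1)$. Put $S=R^+$ and $I=\{i:S_{ii}\le t\}$. Comparison with the zero function shows that $\mathbf f_n^TR\,\mathbf f_n\le1$ and that $f_n$ lies in the ball $\mathcal B=\{\|f\|_K^2\le1/\gamma_A\}$.

*Suppose $|I|\ge\theta n$.* At least half the eigenvalues of the principal submatrix $S_{II}$ are at most $2t$. By interlacing, $R$ has at least $\theta n/2-1$ eigenvalues that are at least $1/(2t)$. Let $U$ be spanned by the eigenvectors with smaller eigenvalues.

There is $b>0$ such that every $f\in\mathcal B$ with $\operatorname{osc}f\ge\lambda$ has $|\nabla f|\le2b$ only on a set of probability at most $\theta/8$. Otherwise, compactness of $\mathcal B$ in $C^1(\mathcal M)$ would produce a nonconstant analytic function whose gradient vanishes on a set of positive volume.

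Apply Lemma 6 to a smooth cutoff of $|\nabla f|^2$. With probability tending to one, each such $f$ has $|\nabla f(x_i)|\le b$ for at most $\theta n/4$ indices. Proposition 7 then gives, uniformly over these $f$,
$$\mathbf f^TR\,\mathbf f\ge \frac{c\,n\delta^2}{2t}\Big(\frac{\theta b^2}4-o(1)\Big).$$
By (5), this tends to infinity if $\tau$ is small. Hence the probability that $|I|\ge\theta n$ and $\operatorname{osc}f_n\ge\lambda$ tends to zero.

*Suppose $|I|<\theta n$.* By exchangeability, the probability that this happens and $I$ contains a labeled index is at most $l\theta$.

For $i\notin I$, let $g^{(i)}$ be the $i$-th column of $S$ divided by $S_{ii}$. It equals one at $i$, has mean zero, and has penalty $1/S_{ii}\le1/t$. Its mean square is therefore at most $1/(c_0t)$. By exchangeability again,
$$E\big[(g^{(i)}_j)^2;\ i\notin I\big]\le\frac{2}{c_0t}\qquad(j\ne i).$$

On the event that no labeled index lies in $I$, the competitor $\sum_{i\le l}y_ig^{(i)}$ thus has expected objective at most $C/t$ in (1). The minimum of (1) is at least $c_0\operatorname{Var}_ng_n$.

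Combining the two cases,
$$\limsup_n\ \Pr\big(\min\{\operatorname{Var}_ng_n,\operatorname{osc}f_n\}\ge\lambda\big)\le l\theta+\frac C{t\lambda},$$
where $C$ depends only on $l$ and $c_0$. Let $\theta\to0$ and $t\to\infty$. ■

## 4. Consequences for the Algorithms

### 4.1 The Normalized Laplacian

**Corollary 8** *Use the nearest neighbor graph with $R=\gamma_I\tilde L^m/n$, and fix $k,m$ and $\gamma_A,\gamma_I>0$. Then $f_n$ converges in $\mathcal H_K$, in probability, to the minimizer of*
$$V(f)+\gamma_A\|f\|_K^2+\gamma_I\,b\int f^2\rho .$$
*The same holds with the hinge loss.*

**Proof** The minimizers lie in a fixed ball of $\mathcal H_K$. By Theorem 1 the objectives converge uniformly on that ball, and the limit is strongly convex. ■

The last term is the squared loss that would result from giving every unlabeled example the label zero. It draws the function toward zero where the data are dense. The unlabeled data therefore act like the Universum examples of Weston et al. (2006), which are meant to lie near the decision boundary.

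### 4.2 Higher Order Penalties

Fix an integer $m\ge2$ with $m>d/2$, and suppose the labels are not all equal. For $\beta\ge0$, let $f^\beta$ minimize
$$J_\beta(f)=V(f)+\gamma_I\langle f,\Delta^mf\rangle+\gamma_I\,\beta a_m\int|\nabla f|^2\rho^m$$
over $H^m(\mathcal M)$. The spline $f^0$ is the intended limit of iterated Laplacian regularization.

**Theorem 9** *In the setting of Theorem 2, let $R=\gamma_I\Delta_n^m/n$ with $\gamma_I>0$ fixed. Assume that $\mathcal H_K$ is dense in $H^m(\mathcal M)$, as it is for the Gaussian kernel. Let $\gamma_A\to0$ with $\gamma_A\ge n^{-A}$ for some $A$. The following limits hold in probability.*

1. *If $1/(n\epsilon^{d+2m-2})\to\beta<\infty$, then $f_n\to f^\beta$ uniformly on $\mathcal M$. Moreover $f^0$ is nonconstant, and $f^\beta\ne f^0$ for $\beta>0$.*
2. *If $n\epsilon^{d+2m-2}\to0$, then $\operatorname{osc}f_n\to0$.*
3. *If $n\epsilon^{2m}\to\infty$, then $\operatorname{Var}_ng_n\to0$.*

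*Hence $f_n\to f^0$ if and only if $n\epsilon^{d+2m-2}\to\infty$. For $d\ge2$, this forces $g_n$ to collapse to a constant.*

**Proof** Put $\beta_n=1/(n\epsilon^{d+2m-2})$. By (3), $f_n$ minimizes $J_{\beta_n}(f)+\gamma_A\|f\|_K^2$ up to a factor $1+o(1)$. Comparison with zero bounds $J_{\beta_n}(f_n)$. By elliptic regularity, $f_n$ is bounded in $H^m$, which embeds compactly in $C(\mathcal M)$.

If $\beta_n\to\infty$, every limit point has zero gradient. This proves part 2.

If $\beta_n\to\beta$, lower semicontinuity shows that every limit point $f$ satisfies $J_\beta(f)\le J_\beta(h)$ for all $h\in\mathcal H_K$. By density and strict convexity, $f=f^\beta$.

A constant satisfies the Euler–Lagrange equation of $J_0$ only if it equals every label, so $f^0$ is nonconstant. If $f^\beta=f^0$ with $\beta>0$, subtracting their equations and testing with $f^0$ gives $\int|\nabla f^0|^2\rho^m=0$, a contradiction. This proves part 1.

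Part 3 is the known spike argument (Dunlop et al., 2020). Here $k\ge n^c$, so $\|\Delta_n\|\le C\epsilon^{-2}$ with probability tending to one. The vector that equals the labels at labeled points and zero elsewhere has objective $O(1/(n\epsilon^{2m}))$.

For indicator weights and $k\ge n^c$, the second eigenvalue of $\Delta_n$ converges to that of $\Delta$ (García Trillos et al., 2020). Every admissible $\eta$ dominates a multiple of an indicator, so the second eigenvalue is bounded below. Therefore $\operatorname{Var}_ng_n\to0$.

The final assertions follow by passing to subsequences, and from $\epsilon^{d+2m-2}\le\epsilon^{2m}$ when $d\ge2$. ■

For a fixed sample with an invertible Gram matrix, $\mathbf f_n$ does tend to $g_n$ as $\gamma_A\to0$, provided $g_n$ is unique. Theorem 9 shows that no polynomially small $\gamma_A$ is enough to guarantee agreement on large samples.

**Corollary 10** *Let $\gamma_A\ge n^{-A}$ for some $A$. Then $\operatorname{osc}f_n\to0$ in probability in each of the following cases.*

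1. *The graph is as in Theorem 2 and $R=\gamma_Ie^{t\Delta_n}/n$, with $t>0$ fixed and $\gamma_I\ge n^{-A}$.*
2. *Condition (5) holds and $R$ is any graph regularizer with $\Theta(R)\le n^{o(1)}$.*

**Proof** Comparison with zero gives $\|f_n\|_K^2\le n^A$ and $\mathbf f_n^TR\,\mathbf f_n\le1$.

In the first case, use $e^x\ge x^m/m!$ and (3), with $m$ so large that $n\epsilon^{d+2m-2}\le n^{-A-1}$. In the second case, use Theorem 3. Either way $\int|\nabla f_n|^2\le n^{-c}$, and (6) applies. ■

Table 1: Graph penalties on a smooth RKHS, for $\epsilon$-graphs with $1\ll k\le n^{1-c}$.

| Penalty | Intended limit holds exactly when | Behavior well below that degree |
|---|---|---|
| $L$ | always | (no threshold) |
| $L^m$, $m\ge2$ | $k\gg n^{(2m-2)/(d+2m-2)}$ | a first order term dominates |
| $\tilde L^m$, $m\ge1$ | $k\gg n^{2m/(d+2m)}$ | a zeroth order term dominates |
| $e^{t\Delta_n}$ | never | the solution becomes constant |

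### 4.3 Related Work and Connections to Other Results

**Degeneracy with few labels.** Nadler et al. (2009) showed that Laplacian regularization produces spikes for $d\ge2$, and Zhou and Belkin (2011) proposed powers of the Laplacian as a remedy. Dunlop et al. (2020) showed that the spikes return when $n\epsilon^{2m}\to\infty$. Weihs and Thorpe (2024) proved consistency for large powers and sufficiently small bandwidths. These results concern problem (1) for particular penalties. Theorem 9 shows that problem (2) depends on the bandwidth in the opposite way, and Theorems 3 and 4 apply to arbitrary quadratic penalties.

**Graph penalties on smooth functions.** The closest precursor of Theorem 2 is due to Green et al. (2023). For a fixed function, they bound $\langle\mathbf f,\Delta_n^m\mathbf f\rangle_n$ by its squared Sobolev norm when $\epsilon\gtrsim n^{-1/(d+2m-2)}$, a restriction that comes from terms with repeated indices. The critical scale in (3) thus already appears there as a sufficient condition. We identify the form on both sides of that scale, uniformly over the RKHS, and show that the threshold is necessary for the estimator. Hein et al. (2007) prove pointwise consistency of graph Laplacians, with a stronger bandwidth condition for $\tilde L$ than for $L$.

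**Normalization.** That the degree factors in $\tilde L$ can be harmful was noted by Johnson and Zhang (2007) and von Luxburg (2007). Johnson and Zhang also use the product of a trace and a penalty as a measure of complexity, which is the quantity bounded below in Theorem 3. Over all vectors, the normalized energy $\Gamma$-converges to a Dirichlet energy down to nearly logarithmic degree, even on unions of manifolds (Bungert and Slepčev, 2025). By (4), on a smooth RKHS the degree must instead exceed $n^{2/(d+2)}$.

**What an unweighted graph determines.** The freedom to move a point without changing a geometric graph is familiar from the problem of reconstructing positions (Dani et al., 2022). Proposition 7 moves almost all points at once and converts this freedom into a lower bound on quadratic forms. The role of dimension two parallels the smoothness threshold $d/2$ for placing a Hölder class inside an RKHS with a bounded kernel (Schölpple and Steinwart, 2023).

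**Methods outside our hypotheses.** Theorem 4 does not cover penalties that are reweighted around the labeled points (Calder and Slepčev, 2020). Theorems 3 and 4 do not cover nonquadratic penalties, or methods that differentiate the kernel directly (Cabannes et al., 2021).

## 5. The Unsupervised Case

The regularized spectral clustering of Belkin et al. (2006), with the normalized Laplacian, minimizes
$$\gamma\|f\|_K^2+\langle\mathbf f,\tilde L\mathbf f\rangle_n\qquad\text{subject to}\quad\langle\mathbf f,\mathbf 1\rangle_n=0,\quad\langle\mathbf f,\mathbf f\rangle_n=1 .$$
Fix $\gamma>0$ and use a nearest neighbor graph with fixed $k$. Lemmas 5 and 6 give $\langle\mathbf f,\mathbf f\rangle_n\simeq\langle f,f\rangle$. By Theorem 1, the objective therefore equals
$$(1+o(1))\,(\gamma\|f\|_K^2+b)$$
uniformly on the constraint set.

On that set $\|f\|_K$ is bounded below, so the solution minimizes $\|f\|_K$ up to a factor $1+o(1)$. This is the variational problem of kernel principal component analysis, restricted to functions of mean zero. The graph has dropped out of the problem.

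## 6. Conclusions and Further Directions

Restricting a graph penalty to a smooth ambient space can change its order. We have computed the change exactly for powers of the two standard Laplacians. We have also shown that, on sparse unweighted graphs in dimension at least three, a quadratic penalty strong enough to prevent spikes must lock. Several questions remain.

**1. The degree threshold:** We have not shown that the exponent in (5) is sharp. Theorem 4 also leaves open the case $d=2$, where the two thresholds of Theorem 9 coincide.

**2. Kernels of finite smoothness:** A Matérn kernel can reproduce the corrections of Section 1.1 at polynomial cost. One therefore expects a transition between the two estimators at a polynomial value of $\gamma_A$, whose shape is unknown.

**3. Moderate samples:** Our results are asymptotic and do not contradict the reported experimental success of normalized penalties. The size of the zeroth order term, $\langle\mathbf 1,\tilde L^m\mathbf 1\rangle_n$, can be computed from the graph. Comparing it with the small eigenvalues of $\tilde L^m$ may indicate when locking begins on real data.

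## References

I. Babuška and M. Suri. On locking and robustness in the finite element method. *SIAM Journal on Numerical Analysis*, 29, 1992.

M. Belkin, P. Niyogi, and V. Sindhwani. Manifold regularization: A geometric framework for learning from labeled and unlabeled examples. *Journal of Machine Learning Research*, 7, 2006.

L. Bungert and D. Slepčev. Convergence of graph Dirichlet energies and graph Laplacians on intersecting manifolds of varying dimensions. arXiv:2509.24458, 2025.

V. Cabannes, L. Pillaud-Vivien, F. Bach, and A. Rudi. Overcoming the curse of dimensionality with Laplacian regularization in semi-supervised learning. *NeurIPS*, 2021.

J. Calder and D. Slepčev. Properly-weighted graph Laplacian for semi-supervised learning. *Applied Mathematics and Optimization*, 82, 2020.

V. Dani, J. Díaz, T. P. Hayes, and C. Moore. Improved reconstruction of random geometric graphs. *ICALP*, 2022.

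M. M. Dunlop, D. Slepčev, A. M. Stuart, and M. Thorpe. Large data and zero noise limits of graph-based semi-supervised learning algorithms. *Applied and Computational Harmonic Analysis*, 49, 2020.

N. García Trillos, M. Gerlach, M. Hein, and D. Slepčev. Error estimates for spectral convergence of the graph Laplacian on random geometric graphs toward the Laplace–Beltrami operator. *Foundations of Computational Mathematics*, 20, 2020.

A. Green, S. Balakrishnan, and R. J. Tibshirani. Minimax optimal regression over Sobolev spaces via Laplacian Eigenmaps on neighbourhood graphs. *Information and Inference*, 12, 2023.

M. Hein, J.-Y. Audibert, and U. von Luxburg. Graph Laplacians and their convergence on random neighborhood graphs. *Journal of Machine Learning Research*, 8, 2007.

R. Johnson and T. Zhang. On the effectiveness of Laplacian normalization for graph semi-supervised learning. *Journal of Machine Learning Research*, 8, 2007.

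G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

B. Nadler, N. Srebro, and X. Zhou. Semi-supervised learning with the graph Laplacian: The limit of infinite unlabelled data. *NIPS*, 2009.

M. D. Penrose and J. E. Yukich. Weak laws of large numbers in geometric probability. *Annals of Applied Probability*, 13, 2003.

M. Schölpple and I. Steinwart. Which spaces can be embedded in reproducing kernel Hilbert spaces? Preprint, 2023.

U. von Luxburg. A tutorial on spectral clustering. *Statistics and Computing*, 17, 2007.

A. Weihs and M. Thorpe. Consistency of fractional graph-Laplacian regularization in semi-supervised learning with finite labels. *SIAM Journal on Mathematical Analysis*, 56, 2024.

J. Weston, R. Collobert, F. Sinz, L. Bottou, and V. Vapnik. Inference with the Universum. *ICML*, 2006.

X. Zhou and M. Belkin. Semi-supervised learning by higher order regularization. *AISTATS*, 2011.
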